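# A sharp trade-off threshold for regularized semivectorial bilevel programs with a convex polynomial lower level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limits of properly efficient solutions of the $\epsilon$-regularization of a strong semivectorial bilevel program with jointly convex data and a Slater condition. Aboussoror, Adly and Saissi state that such limits are properly efficient. We show that they can be dominated, and we determine how fast Geoffrion's trade-off bound $M$ may grow as $\epsilon\to0$ when the lower level is given by convex polynomials over a polytope. The threshold is $\epsilon^{-1/D}$, where $D$ is an explicit product of degrees, independent of the number of leader variables. The outcomes with trade-off bound $M$ converge to the closure of the Pareto front, for all problems with the given degrees, if and only if $M\to\infty$ and $M\epsilon^{1/D}\to0$. If $M\epsilon^{1/D}$ stays away from zero, every nonempty compact set without a strictly ordered pair is the limit for some problem with the same $D$. The positive part rests on a sharp error bound for convex polynomial systems over a polytope, uniform in the right-hand side.

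*Key words.* Bilevel programming, proper efficiency, regularization, error bounds, convex polynomials.

## 1. Introduction

Consider the strong semivectorial bilevel problem and its regularization in the sense of Loridan and Morgan [13],

$$(S_\epsilon)\qquad \mathrm v\text{-}\min_{x\in X,\ y\in\mathcal M_\epsilon(x)}F(x,y),\qquad \epsilon\ge0,$$

where

$$Z(x)=\{y\in Y: g(x,y)\le0\},\qquad v(x)=\inf_{y\in Z(x)}f(x,y),$$
$$\mathcal M_\epsilon(x)=\{y\in Z(x): f(x,y)\le v(x)+\epsilon\}.$$

The sets $X\subset\mathbb R^p$ and $Y\subset\mathbb R^q$ are nonempty, compact and convex. The functions $F=(F_1,\dots,F_k)$, $k\ge2$, $f$ and $g=(g_1,\dots,g_m)$ are finite and convex on $\mathbb R^p\times\mathbb R^q$. The initial problem is $(S)=(S_0)$.

In [1], Aboussoror, Adly and Saissi derive optimality conditions for $(S)$ by dualizing convex subproblems of $(S_\epsilon)$ and letting $\epsilon\to0$. Their Theorem 3.4 states that, under a Slater condition, accumulation points of properly efficient solutions of the regularized problems are properly efficient for $(S)$. This statement fails, because the constant $M$ in Geoffrion's definition [7] can grow as $\epsilon\to0$. Our purpose is to find exactly how much growth can be allowed.

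We first describe the related work. In [16], Shukla et al. study proper efficiency with a preset trade-off bound, a property that is preserved in the limit. In [17], Song, Shi and Jiang obtain sharp regularization estimates for scalar simple bilevel problems, taking the exponent of a lower level error bound as a hypothesis. In [10], Jeyakumar et al. prove a Hölder property of the solution map of a polynomial lower level, with an exponent depending on the dimensions. In [3] and [5], very general functions are realized as solution maps or value functions of parametric and bilevel programs.

Error bounds go back to Hoffman [9] for linear systems. In [18], Wang and Pang treat convex quadratic systems through a degree of singularity. In [12], Li obtains the exponent $1/((d-1)^q+1)$ for one convex polynomial of degree $d$ in $q$ variables. For a system of such polynomials, the best exponent that we know of is due to Borwein, Li and Yao [6]:

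$$\max\Big\{\frac2{(2d-1)^q+1},\ \frac1{\binom{q-1}{\lfloor (q-1)/2\rfloor}d^q}\Big\}.$$

These Hölder bounds concern a fixed system, whereas we need one constant for all $x$. Qualitative continuity with respect to the right-hand side is classical [4]. For $m$ convex polynomials over a polytope, we prove a bound with the optimal exponent $d^{-\min\{q,m\}}$, uniform in $x$ and in the right-hand side (Theorem 3.2).

To state the consequences for $(S)$, assume the Slater condition, let $Y$ be a polytope, and let $f$ and $g$ be polynomial. Let $D$ be the degree of $f$ in $y$ multiplied by the $q-1$ largest degrees in $y$ of the constraints (Definition 4.2). Take $\epsilon_n\searrow0$, and consider the outcomes of $(S_{\epsilon_n})$ with trade-off bound $M_n$. There are three regimes.

1. If $(M_n)$ is bounded, the limits are properly efficient. No unbounded sequence guarantees this.
2. If $M_n\to\infty$ and $M_n\epsilon_n^{1/D}\to0$, the limit is the closure of the Pareto front. Neither condition can be weakened, for any list of degrees, even when $p=1$ and $k=2$ (Theorem 5.2).
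3. If $\liminf M_n\epsilon_n^{1/D}>0$, every nonempty compact set without a strictly ordered pair is the limit for some problem with the same $D$ and one more follower variable (Theorem 6.1).

For convex data that are not polynomial, the third behaviour occurs for every sequence $M_n\to\infty$.

Section 2 collects definitions and classical tools, and Section 3 proves the error bound. Section 4 establishes stability below the threshold. Section 5 shows that the threshold is sharp and gives the worst-case growth of the multipliers of [1]. Section 6 describes the limits beyond the threshold.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm. In the outcome space $\mathbb R^k$ we use the maximum norm $\|\cdot\|$, and we set $\mathbf 1=(1,\dots,1)$, $\sigma(h)=\sum_ih_i$ and $\max h=\max_ih_i$. The relations $\le$ and $<$ are understood in every coordinate.

For a sequence of sets, $\operatorname{Limsup}$ and $\operatorname{Liminf}$ are the Painlevé–Kuratowski upper and lower limits. Both are closed, and the sequence converges when they coincide. For a nonempty compact $K\subset\mathbb R^k$, $\operatorname{Min}K$ is the set of its minimal points for $\le$. Every point of $K$ lies above a minimal one.

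**Definition 2.1** ([7, 16]). Let $M\ge1$. A point $z\in K$ is *$M$-proper* if

$$\max(z-z')\le M\max(z'-z)\qquad\text{for all }z'\in K. \tag{2.1}$$

The set of these points is denoted by $\Pr_M(K)$.

Condition (2.1) restates Geoffrion's definition with the constant $M$. So a point is properly efficient exactly when it is $M$-proper for some $M$. The sets $\Pr_M(K)$ increase with $M$ and lie in $\operatorname{Min}K$.

Since $\sigma(h)\le h_i+(k-1)\max h$ for each $i$, we have for every $\delta>0$

$$\max h+\delta\sigma(h)\ge0\quad\Longrightarrow\quad\max(-h)\le(k-1+1/\delta)\max h. \tag{2.2}$$

The next lemma is the usual argument with Henig's dilated cones [8].

**Lemma 2.2.** *Let $K$ be compact, $z\in K$ and $\delta>0$. There is a $(k-1+1/\delta)$-proper point $\hat z\in K$ with $\hat z-z\le\delta\,\sigma(z-\hat z)\mathbf 1$.*

*Proof.* The set $C=\{h:\max h+\delta\sigma(h)\le0\}$ is a closed convex cone, and $\sigma<0$ on $C\setminus\{0\}$. Let $\hat z$ minimize $\sigma$ on $K\cap(z+C)$. If $z'\in K\setminus\{\hat z\}$, then $z'-\hat z\notin C$, since otherwise $z'$ would lie in $z+C$ and have a smaller value of $\sigma$. Now apply (2.2). $\square$

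We shall use two classical theorems.

**Theorem 2.3** ([9]). *For every matrix $B$ there is a constant $H$ such that*
$$\operatorname{dist}(u,\{w:Bw\le\beta\})\le H\,|(Bu-\beta)_+|$$
*for every $u$ and every $\beta$ for which the system is solvable.*

**Theorem 2.4** ([2]). *For every $k$ there are $N$, $C$ and a map $\omega:\mathbb R^k\to\mathbb R^N$ such that*
$$\|z-z'\|\le|\omega(z)-\omega(z')|^2\le C\|z-z'\|\qquad\text{for all }z,z'.$$

## 3. A uniform error bound for convex polynomial systems

In this section $Y=\{y:By\le\beta\}$ is a polytope. The first assertion of the lemma below expresses that convex polynomials are faithfully convex in the sense of [15]. The second makes this quantitative.

**Lemma 3.1.** *Let $h$ be a convex polynomial on $\mathbb R^p\times\mathbb R^q$, of degree at most $d\ge1$ in $y$. There are a subspace $N\subset\mathbb R^q$, a vector $a\in\mathbb R^q$ and $c>0$ such that, with $\pi$ the orthogonal projection onto $N^\perp$,*

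i) *$h(x,y+u)=h(x,y)+\langle a,u\rangle$ for all $(x,y)$ and all $u\in N$;*

ii) *for all $x\in X$ and $y,y'\in Y$,*
$$h\Big(x,\frac{y+y'}2\Big)\le\frac{h(x,y)+h(x,y')}2-c\,|\pi(y-y')|^d.$$

*Proof.* *Property i).* Subtract from $h$ its tangent affine function at the origin. This gives a convex function $\tilde h\ge0$. Let $N$ be the subspace of all $u$ such that $\tilde h$ is constant on every line with direction $(0,u)$. Then i) holds with $a=\nabla_yh(0,0)$.

If $h$ is affine on one line with direction $(0,u)$, then $\tilde h$, being nonnegative, is constant on that line. It is then constant on all parallel lines [14, Theorem 8.6]. Hence, for $u\notin N$, none of the functions $t\mapsto h(x,y+tu)$ is affine.

*Property ii).* We may assume $N\ne\mathbb R^q$. For $x\in X$, $\hat y\in Y$ and a unit vector $e\in N^\perp$, put

$$\varphi(t)=\tfrac12\big(h(x,\hat y+te)+h(x,\hat y-te)\big)-h(x,\hat y).$$

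This is an even convex polynomial of degree at most $d$ with $\varphi(0)=0$, so it is nondecreasing on $[0,\infty)$. It is not identically zero, since otherwise $t\mapsto h(x,\hat y+te)$ would be both convex and concave.

Let $R=1+\operatorname{diam}Y$. Then $\varphi(R)>0$, and by compactness $\varphi(R)\ge c_0>0$ uniformly in $(x,\hat y,e)$. For $0<t\le R$, Lagrange interpolation at the nodes $jt/d$, $0\le j\le d$, gives

$$c_0\le\varphi(R)\le(d+1)(dR/t)^d\,\varphi(t).$$

Now take $\hat y=(y+y')/2$ and write $\pi(y-y')=2te$ with $t\ge0$. By i), the contributions of the component of $y-y'$ in $N$ cancel. Hence $\frac12(h(x,y)+h(x,y'))-h(x,\hat y)=\varphi(t)$, and ii) follows. $\square$

**Theorem 3.2.** *Let $h_1,\dots,h_m$ be convex polynomials on $\mathbb R^p\times\mathbb R^q$, of degrees at most $d_1,\dots,d_m\ge1$ in $y$. Let $E\subset\mathbb R^q$ be a subspace, and set*

$$D_E=\max\Big\{\prod_{i\in T}d_i:\ T\subset\{1,\dots,m\},\ \operatorname{card}T\le\dim E\Big\}.$$

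*There is a constant $\kappa$ with the following property. For all $x\in X$, $y^0\in\mathbb R^q$ and $b\in\mathbb R^m$ such that*

$$\Sigma=\{y\in Y\cap(y^0+E):h_i(x,y)\le b_i\ \text{for all } i\}$$

*is nonempty, and for all $y\in Y$,*

$$\operatorname{dist}(y,\Sigma)\le\kappa\rho^{1/D_E},\qquad\text{where }\rho=\operatorname{dist}(y,y^0+E)+\max_i\,(h_i(x,y)-b_i)_+ .$$

*Proof.* As $Y$ is bounded, we may assume $0<\rho\le1$. Let $\bar y$ be the projection of $y$ onto $\Sigma$, and let $u=y-\bar y$.

Take $N_i,a_i,\pi_i$ and a common constant $c$ from Lemma 3.1. Let $\Lambda$ be a Lipschitz constant of all the functions $h_i(x,\cdot)$, $x\in X$, on the set of points within distance $\operatorname{diam}Y$ of $Y$. Put $N_T=E\cap\bigcap_{i\in T}N_i$. No constant below depends on $x$, $y^0$, $b$ or $y$.

*Step 1: an alternative.* We claim that there is $C\ge1$ such that, whenever $\eta\ge\rho$ and $\operatorname{dist}(u,N_T)\le\eta$, one of the following holds:

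a) $|u|\le C\eta$;

b) $|\pi_iu|^{d_i}\le C\eta$ for some $i$ with $N_T\not\subset N_i$.

Consider the linear system in $w$

$$w\in N_T,\qquad B(\bar y+w)\le\beta,\qquad h_i(x,\bar y)+\langle a_i,w\rangle\le b_i\ \text{ whenever }N_T\subset N_i. \tag{3.1}$$

It has the solution $w=0$, and its matrix depends only on $T$.

Let $u_T$ be the projection of $u$ onto $N_T$. Then $\bar y+u_T$ is within $\eta$ of $y\in Y$. If $N_T\subset N_i$, then

$$h_i(x,\bar y)+\langle a_i,u_T\rangle=h_i(x,\bar y+u_T)\le b_i+(1+\Lambda)\eta.$$

So $u_T$ violates (3.1) by at most a constant times $\eta$. There are finitely many sets $T$, so Theorem 2.3 gives a constant $C_1$ and a solution $w$ of (3.1) with $|w-u|\le C_1\eta$.

Let $y'=\bar y+w/2$. By (3.1) and Lemma 3.1 i), this point lies in $Y\cap(y^0+E)$ and satisfies $h_i(x,y')\le b_i$ whenever $N_T\subset N_i$. For the other indices, Lemma 3.1 ii) gives

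$$h_i(x,y')\le h_i\Big(x,\frac{\bar y+y}2\Big)+\frac{\Lambda C_1\eta}2\le b_i+\frac{(1+\Lambda C_1)\eta}2-c\,|\pi_iu|^{d_i}.$$

Take $C=\max\{1,\,C_1,\,(1+\Lambda C_1)/(2c)\}$. If b) fails, then $y'\in\Sigma$. Since $\bar y$ is the point of $\Sigma$ nearest to $y$,

$$|u|\le|y-y'|=|u-w/2|\le|u|/2+C_1\eta/2,$$

which gives a).

*Step 2: iteration.* Choose $C_2\ge1$ such that

$$\operatorname{dist}(u',N_{T\cup\{i\}})\le C_2\big(\operatorname{dist}(u',N_T)+|\pi_iu'|\big)$$

for all $u'$, $T$ and $i$. This is possible because the two sides are seminorms with the same kernel. Set

$$\eta_T=\big(C_2(1+C)\big)^{\operatorname{card}T}\rho^{1/\prod_{i\in T}d_i}\ \ge\ \rho .$$

For $T=\emptyset$ we have $\operatorname{dist}(u,N_T)\le\eta_T$. Suppose that this inequality holds for some $T$, and apply Step 1 with $\eta=\eta_T$. If b) holds for an index $i$, then $i\notin T$ and, as $\rho\le1$,

$$\operatorname{dist}(u,N_{T\cup\{i\}})\le C_2\big(\eta_T+(C\eta_T)^{1/d_i}\big)\le\eta_{T\cup\{i\}}.$$

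We then replace $T$ by $T\cup\{i\}$. Each replacement lowers $\dim N_T$. Therefore a) holds for some $T$ with $\operatorname{card}T\le\dim E$, and $|u|\le C\eta_T\le\kappa\rho^{1/D_E}$. $\square$

**Remark 3.3.** For $E=\mathbb R^q$ and equal even degrees $d$, the exponent is $d^{-r}$ with $r=\min\{q,m\}$. The well-known chain $y_1^d\le0$, $y_{i+1}^d\le y_i$ for $i<r$ (see [6, 11]) shows that it is optimal. Step 2 is in the spirit of the degree of singularity of [18]. Here the indices are chosen from the vector $u$ rather than from the singular constraints of a fixed system, and this makes $\kappa$ uniform.

## 4. Stability below the threshold

We use the following assumptions. The first is equivalent to the hypotheses of [1, Theorem 3.4].

$(\mathcal Q)$ For every $x\in X$ there is $y\in Y$ with $g(x,y)<0$.

$(\mathcal{P}ol)$ The set $Y$ is a polytope, and the convex functions $f,g_1,\dots,g_m$ are polynomials.

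Let $\mathcal A^\epsilon$ be the feasible set of $(S_\epsilon)$, and let $K_\epsilon=F(\mathcal A^\epsilon)$ be its set of outcomes. The Pareto front of $(S)$ is $\operatorname{Min}K_0$. From now on $\epsilon_n\searrow0$, $M_n\ge1$, and

$$\Pi_n=\Pr\nolimits_{M_n}(K_{\epsilon_n}).$$

**Remark 4.1.** Under $(\mathcal Q)$, the convex function $v$ is finite near $X$, hence continuous on $X$. So the sets $\mathcal A^\epsilon$ are compact and decrease to $\mathcal A^0$. In particular, $K_0\subset K_\epsilon$ and $\operatorname{Limsup}K_{\epsilon_n}=K_0$.

**Definition 4.2.** Assume $(\mathcal Pol)$. Let $d_0$ be the degree of $f$ in $y$. Let $d_1\ge d_2\ge\cdots$ be the degrees in $y$ of the constraints, in nonincreasing order. Degrees below $1$ count as $1$, and $d_i=1$ for $i>m$. The *type* of the problem is $(d_0,\dots,d_{q-1})$, and

$$D=d_0d_1\cdots d_{q-1}.$$

By convexity, each $d_i$ is $1$ or even.

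**Theorem 4.3.** *Assume $(\mathcal Pol)$ and that $Z(x)\neq\emptyset$ for all $x\in X$. There is $\kappa$ such that*

$$\operatorname{dist}(y,\mathcal M_0(x))\le\kappa\,\epsilon^{1/D}\qquad\text{for all }0<\epsilon\le1,\ (x,y)\in\mathcal A^\epsilon.$$

*Proof.* Apply Lemma 3.1 to $f$, and let $E=N\cap a^\perp$. The function $f(x,\cdot)$ is constant along $E$. If $E=\mathbb R^q$ there is nothing to prove, so assume $\dim E\le q-1$.

Choose $y^0\in\mathcal M_0(x)$ and put $u=y-y^0$. The midpoint of $y$ and $y^0$ belongs to $Z(x)$, so Lemma 3.1 ii) yields $c|\pi u|^{d_0}\le\epsilon/2$. With a Lipschitz constant $\Lambda$ as before, Lemma 3.1 i) yields

$$|\langle a,u-\pi u\rangle|=|f(x,y-\pi u)-f(x,y^0)|\le\epsilon+\Lambda|\pi u|.$$

The linear map $u\mapsto(\pi u,\langle a,u-\pi u\rangle)$ has kernel $E$. Hence $\operatorname{dist}(y,y^0+E)\le C\epsilon^{1/d_0}$, with $C$ independent of $x$, $y$ and $\epsilon$.

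The set $\Sigma=Z(x)\cap(y^0+E)$ is nonempty and contained in $\mathcal M_0(x)$. Apply Theorem 3.2 to it, with $h_i=g_i$ and $b=0$, and note that $D_E\le d_1\cdots d_{q-1}$. $\square$

Assertions i)–iii) of the next theorem follow standard arguments (compare [8, 16]). The threshold comes from iv).

**Theorem 4.4.** *Assume $(\mathcal Q)$.*

i) *If $z\in\operatorname{Limsup}\Pi_n$, then $z\in K_0$ and no $z'\in K_0$ satisfies $z'<z$.*

ii) *If $M_n\le M$ for all $n$, then $\operatorname{Limsup}\Pi_n\subset\Pr_M(K_0)$.*

iii) *If $M_n\to\infty$, then $\operatorname{cl}\operatorname{Min}K_0\subset\operatorname{Liminf}\Pi_n$.*

iv) *If $(\mathcal Pol)$ holds, there is $C$ such that*
$$\operatorname{dist}(z,\operatorname{Min}K_0)\le CM\epsilon^{1/D}\qquad\text{for all }0<\epsilon\le1,\ M\ge1,\ z\in\Pr\nolimits_M(K_\epsilon).$$

*Proof.* i) We have $z\in K_0$ by Remark 4.1. A point $z'<z$ of $K_0$ lies in every $K_{\epsilon_n}$, and it would dominate the points of $\Pi_n$ near $z$.

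ii) Fix $z'\in K_0$ and pass to the limit in (2.1).

iii) Let $z\in\operatorname{Min}K_0$. For large $n$, apply Lemma 2.2 in $K_{\epsilon_n}$ with $\delta_n=1/(M_n-k+1)$. This gives $\hat z_n\in\Pi_n$ with $\hat z_n\le z+O(\delta_n)\mathbf 1$. Every accumulation point of $(\hat z_n)$ lies in $K_0$ and below $z$, so it equals $z$. The claim follows because lower limits are closed.

iv) The map $F$ is Lipschitz on $X\times Y$. By Theorem 4.3, some point of $K_0$ is within $C\epsilon^{1/D}$ of $z$. Choose $z'\in\operatorname{Min}K_0$ below that point. Then $\max(z'-z)\le C\epsilon^{1/D}$, and (2.1) gives $\max(z-z')\le CM\epsilon^{1/D}$. $\square$

## 5. Sharpness of the threshold

Fix a type $(d_0,\dots,d_{q-1})$. We use the chain of Remark 3.3 so that regularization improves a dominated outcome faster than it improves the efficient one. Let $X=[-1,D]$, $Y=[0,2]^q$ and

$$\begin{gathered}
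f=y_1^{d_0},\qquad g_i=y_{i+1}^{d_i}-y_i\quad(1\le i<q),\qquad g_q=-x-y_1,\\
F(x,y)=\big(x,\ D-x-(D+1)\min\{y_q,1\}\big).
\end{gathered}\tag{5.1}$$

This problem has the prescribed type. It satisfies $(\mathcal Q)$ with $y=(2,\frac12,\frac13,\dots,\frac1q)$. For $0\le\epsilon\le1$, define $y^\epsilon$ by $y_1^\epsilon=\epsilon^{1/d_0}$ and $y_{i+1}^\epsilon=(y_i^\epsilon)^{1/d_i}$.

**Proposition 5.1.** *For problem (5.1), $\operatorname{Min}K_0=\{(-1,0)\}$. For $0<\epsilon\le1$, the point $(D,y^\epsilon)$ is feasible for $(S_\epsilon)$ and its outcome is $2\epsilon^{-1/D}$-proper. As $\epsilon\to0$, this outcome tends to the dominated point $(D,0)$.*

*Proof.* *Feasibility.* Put $s=\max\{0,-x\}$. Then $v(x)=s^{d_0}$, and on $\mathcal A^\epsilon$ we have

$$y_q^D\le y_1^{d_0}\le s^{d_0}+\epsilon. \tag{5.2}$$

Let $t=\epsilon^{1/D}$. The point $(D,y^\epsilon)$ belongs to $\mathcal A^\epsilon$, and its outcome is $z^\epsilon=(D,-(D+1)t)$.

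*Lower bounds for $F_2$.* Let $0\le\epsilon\le1$ and $(x,y)\in\mathcal A^\epsilon$. If $x\ge0$, then (5.2) gives

$$F_2(x,y)\ge D-x-(D+1)t. \tag{5.3}$$

If $x\le0$, put $s'=\min\{1,(s^{d_0}+\epsilon)^{1/d_0}\}$. Then $s'-s\le\epsilon^{1/d_0}\le t$. By (5.2) and concavity,

$$\min\{y_q,1\}\le (s')^{d_0/D}\le(s')^{1/D}\le1-\frac{1-s'}D .$$

Hence

$$F_2(x,y)\ge\frac{1-s'}D-(s'-s)\ge-t. \tag{5.4}$$

*The front.* For $\epsilon=0$, these bounds show that $F\ge(-1,0)$ on $\mathcal A^0$. Equality holds at $x=-1$, $y=(1,\dots,1)$.

*Proper efficiency.* Compared with $z^\epsilon$, an outcome $F(x,y)\in K_\epsilon$ gains $D-x\in[0,D+1]$ in the first objective. In the second objective it loses at least $D-x$ if $x\ge0$, by (5.3), and at least $Dt$ if $x\le0$, by (5.4). So (2.1) holds with $M=2/t$. $\square$

**Theorem 5.2** (The threshold). *Fix a type and the sequences $(\epsilon_n)$ and $(M_n)$. Consider all problems of this type that satisfy $(\mathcal Q)$ and $(\mathcal Pol)$.*

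i) *We have $\Pi_n\to\operatorname{cl}\operatorname{Min}K_0$ for all these problems if and only if*
$$M_n\to\infty\qquad\text{and}\qquad M_n\epsilon_n^{1/D}\to0.$$

ii) *The set $\operatorname{Limsup}\Pi_n$ consists of properly efficient outcomes of $(S)$ for all these problems if and only if $(M_n)$ is bounded.*

*The conditions remain necessary if only problems with $p=1$ and $k=2$ are considered.*

*Proof.* Sufficiency follows from Theorem 4.4.

Suppose that $M_n\epsilon_n^{1/D}\ge c>0$ along a subsequence. In (5.1), replace $f$ by $\gamma f$, where $\gamma=(c/2)^D$. This has the effect of replacing $\epsilon$ by $\epsilon/\gamma$. By Proposition 5.1, $z^{\epsilon_n/\gamma}\in\Pi_n$ for all large $n$ in the subsequence. So $(D,0)$ belongs to $\operatorname{Limsup}\Pi_n$ but not to $\operatorname{cl}\operatorname{Min}K_0$.

Next keep the lower level of (5.1) and take $F=(x,(x-D)^2)$. The outcome $(D,0)$ is efficient but not properly efficient. If $(M_n)$ has a bounded subsequence, Theorem 4.4 ii) shows that $(D,0)\notin\operatorname{Liminf}\Pi_n$. This completes i). If $(M_n)$ has a subsequence tending to infinity, Theorem 4.4 iii) shows that $(D,0)\in\operatorname{Limsup}\Pi_n$. This completes ii). $\square$

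**Remark 5.3.** 1) Proposition 5.1 contradicts [1, Theorem 3.4], already for $p=q=1$ and a linear lower level. In the proof given there, efficiency of the regularized solutions is applied to an inequality in a single coordinate. Moreover, the index $n_3$ in that proof depends on $M$, while the Geoffrion constant depends on $n$.

2) The leader variable is needed for a dominated limit. Assume $(\mathcal Pol)$, let $X$ be a single point, and let each $F_j$ be a finite maximum of convex polynomials, as in (5.1). Suppose that efficient solutions $y_n$ of $(S_{\epsilon_n})$ converge to a point dominated by some $y'\in\mathcal M_0$. The system $y\in\mathcal M_{\epsilon_n}$, $F(y)\le F(y_n)$ is solvable, and its residual at $y'$ tends to zero. By Theorem 3.2 it has solutions tending to $y'$. These dominate $y_n$ for large $n$, a contradiction.

The threshold is independent of $p$ because the data are convex on the whole space, as assumed in [1]. Convexity on $X\times Y$ is not enough.

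**Example 5.4.** Let $p\ge2$, $X=[0,1]^p$, $Y=[0,1]$, $g\equiv-1$, $F=(y,-x_p-y)$ and

$$f(x,y)=e(x)y^2+C|x|^2,\qquad e(x)=x_1^2+\sum_{i<p}(x_i-x_{i+1}^2)^2 .$$

For a polynomial $\phi(x)$, the second derivative of $(\phi y)^2$ in a direction $(a,b)$ is

$$2(\phi b+2\phi'y)^2+(2\phi\phi''-6\phi'^2)y^2,$$

where primes denote derivatives along $a$. On $X\times Y$ this is at least $-C'|a|^2$ for some $C'$. So $f$ is jointly convex on $X\times Y$ when $C$ is large. It is quadratic in $y$, so Definition 4.2 would give $D=2$.

Since $e$ vanishes only at $0$, we have $\mathcal A^0=(X\times\{0\})\cup(\{0\}\times Y)$ and $\operatorname{Min}K_0=\{(0,-1)\}$.

For $0<\epsilon\le1$, let $t=\epsilon^{1/2^p}$, and let $(x^\epsilon,y^\epsilon)$ minimize $\frac t2F_1+F_2$ on $\mathcal A^\epsilon$. Its outcome is $(2/t)$-proper. Comparison with the feasible point $x_i=t^{2^{p-i}}$, $y=1$ gives $x_p^\epsilon+y^\epsilon\ge1+t/2$. In particular, $y^\epsilon\ge t/2$.

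An accumulation point as $\epsilon\to0$ is therefore either $(0,1)$ or a point with $x_p=1$ and $y=0$. In the second case, $e(x^\epsilon)$ stays away from zero along a subsequence. Then $y^\epsilon=O(\sqrt\epsilon)=o(t)$, which is impossible. So the outcomes tend to the dominated point $(1,-1)$, although their trade-off bound is only $2\epsilon^{-1/2^p}$.

The exponent $1/D$ also governs the multipliers of [1]. Let $(x_\epsilon,y_\epsilon)\in\mathcal A^\epsilon$ and $x^*\in\partial v(x_\epsilon)$, and let $\lambda>0$ be weights with $\sigma(\lambda)=1$. If the optimality conditions of [1, Theorem 5.3] hold for these data, their multiplier $\alpha=\alpha_{0,\epsilon}\ge0$ satisfies

$$\langle\lambda,F(x_\epsilon,y_\epsilon)\rangle\le\langle\lambda,F(x,y)\rangle+\alpha\big(f(x,y)-v(x_\epsilon)-\langle x^*,x-x_\epsilon\rangle-\epsilon\big) \tag{5.5}$$

for all $x\in X$ and $y\in Z(x)$.

**Proposition 5.5.** *Under $(\mathcal Q)$ and $(\mathcal Pol)$, there is $C$ such that (5.5) implies $\alpha\le C\epsilon^{1/D-1}$ for $0<\epsilon<1$. For every type, this order is attained along regularized solutions with $1$-proper outcomes.*

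*Proof.* In (5.5), take $x=x_\epsilon$ and let $y$ be the projection of $y_\epsilon$ onto $\mathcal M_0(x_\epsilon)$. Theorem 4.3 gives $\alpha\epsilon\le C\epsilon^{1/D}$.

For the second claim, use (5.1) with $X=[0,D]$ and the points $(D,y^\epsilon)$ of Proposition 5.1. Their outcomes are $1$-proper by (5.3), and $x^*=0$. Testing (5.5) at $(0,y^\epsilon)$ gives $\lambda_2\ge\lambda_1$. Testing it at $(D,y^{\epsilon'})$, with $\epsilon'$ tending to $\epsilon$ from both sides, gives

$$\alpha=\lambda_2(1+1/D)\,\epsilon^{1/D-1}\ge\tfrac12\,\epsilon^{1/D-1}.$$

For $\lambda_1=\lambda_2$, this value does satisfy (5.5), because $y_q\le f^{1/D}$ on $Z(x)$ and $s\mapsto s^{1/D}$ is concave. $\square$

## 6. Limit sets beyond the threshold

By Theorem 4.4 i), a limit of the sets $\Pi_n$ is compact and contains no two points with $z'<z$. Once the threshold is reached, there is no other restriction on nonempty limits.

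**Theorem 6.1.** *Let $L\subset\mathbb R^k$ be nonempty and compact, with no two points satisfying $z'<z$. In each of the following cases there is a problem satisfying $(\mathcal Q)$, with convex quadratic $F$, such that*

$$\operatorname{Min}K_0=\operatorname{Min}L,\qquad \Pi_n=\operatorname{Min}K_{\epsilon_n}\ \text{ for large }n,\qquad\Pi_n\to L.$$

i) *A type $(d_0,\dots,d_{r-1})$ with product $D$ is given, and $\liminf M_n\epsilon_n^{1/D}>0$. The problem then satisfies $(\mathcal Pol)$ and has type $(d_0,\dots,d_{r-1},1)$.*

ii) *Only $M_n\to\infty$ is assumed. The problem then has $q=2$, and $f$ is convex but not polynomial.*

*Proof.* *Choice of a scale.* We need a convex function $\varphi$ that is strictly increasing and $1$-Lipschitz on $[0,1]$, with

$$\varphi(0)=0,\qquad\varphi(k/M_n)\le\epsilon_n\quad\text{for large }n.$$

In case i), take $\varphi(t)=\gamma t^D$ with $\gamma\in(0,1/D]$ small enough. In case ii), set $r=1$ and

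$$\varphi(t)=\sum_{j\ge1}c_j\,(t-1/j)_+,\qquad c_j=2^{-j}\min\big(\{1\}\cup\{\epsilon_n:k/M_n>1/j\}\big).$$

Each minimum is over a finite set, so $c_j>0$. In both cases, for large $n$ we can write $\epsilon_n=\varphi(\tau_n)$ with $k/M_n\le\tau_n<1$ and $\tau_n\to0$.

*The leader's set.* With $\omega$ from Theorem 2.4, let

$$X=\operatorname{conv}\{(\zeta,\omega(\zeta),|\omega(\zeta)|^2):\zeta\in L\}.$$

This set is compact. For $x=(z,w,\beta)\in X$, put $\Delta(x)=\beta-|w|^2$. If $x$ is the convex combination with weights $\mu_i$ of the points generated by $\zeta_i\in L$, then

$$2\Delta(x)=\sum_{i,j}\mu_i\mu_j|\omega(\zeta_i)-\omega(\zeta_j)|^2\ge\sum_i\mu_i\|\zeta_i-z\|\ge\operatorname{dist}(z,L). \tag{6.1}$$

*The functions.* Let $\theta(z)=\theta_0+\sigma(z)/k$, where $\theta_0$ is chosen so that $\theta\ge2$ on $\operatorname{conv}L$. Put $\psi(x)=4|w|^2+\frac12\theta(z)^2$ and fix $R>\max_X\psi$. The follower chooses $y=(y_0,\dots,y_r)$ in $Y=[0,R]\times[0,1]^r$, subject to

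$$y_{i+1}^{d_i}-y_i\le0\quad(1\le i<r),\qquad\psi(x)-y_0\le0 .$$

Its objective is $f=y_0+\gamma y_1^{d_0}$ in case i), and $f=y_0+\varphi(y_1)$ in case ii). The leader's objective is

$$F(x,y)=z+\Big(4\beta+\tfrac12(\theta(z)-y_r)^2-y_0\Big)\mathbf 1 .$$

All these functions are convex on the whole space. Assumption $(\mathcal Q)$ holds with $y=(R,\frac12,\dots,\frac1{r+1})$, and $v=\psi$ on $X$.

*The outcomes.* Let $\epsilon=\varphi(\tau)$ with $0\le\tau<1$, and define

$$T_\tau\zeta=\zeta-\big(\tau\theta(\zeta)-\tfrac12\tau^2\big)\mathbf 1 .$$

We claim that

$$T_\tau L\subset K_\epsilon\subset T_\tau L+\mathbb R^k_+ . \tag{6.2}$$

For the first inclusion, take the point $x$ generated by $\zeta$, with $y_0=\psi(x)$, $y_r=\tau$ and $y_i=y_{i+1}^{d_i}$ for $1\le i<r$.

For the second, let $(x,y)\in\mathcal A^\epsilon$, $s=y_0-\psi(x)\ge0$ and $t=y_r$. Then $s+\varphi(t)\le\varphi(\tau)$. So $t\le\tau$ and $s\le\tau-t$. Since $\theta(z)\ge2$,

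$$t\theta(z)-\tfrac12t^2+s\le\tau\theta(z)-\tfrac12\tau^2.$$

Therefore

$$F(x,y)=z+\big(4\Delta(x)-t\theta(z)+\tfrac12t^2-s\big)\mathbf 1\ \ge\ T_\tau z+4\Delta(x)\mathbf 1 .$$

By (6.1), there is $\zeta\in L$ with $\|z-\zeta\|\le2\Delta(x)$. The map $T_\tau$ is $2$-Lipschitz, so $F(x,y)\ge T_\tau\zeta$. This proves (6.2). For $\tau=0$ it gives $\operatorname{Min}K_0=\operatorname{Min}L$.

*Proper efficiency.* Let $\tau>0$ and $\zeta,\zeta'\in L$. Put $h=\zeta'-\zeta$ and

$$H=T_\tau\zeta'-T_\tau\zeta=h-\frac\tau k\sigma(h)\mathbf 1 .$$

The hypothesis on $L$ gives $\max h\ge0$, and $\sigma(H)=(1-\tau)\sigma(h)$. With $\delta=\tau/(k(1-\tau))$ we obtain

$$\max H+\delta\sigma(H)=\max h\ge0.$$

In particular $\max H\ge0$, and (2.2) yields $\max(-H)\le(k/\tau)\max H$.

Inequality (2.1) remains true when $z'$ is increased. So (6.2) shows that every point of $T_\tau L$ is $(k/\tau)$-proper in $K_\epsilon$. It also shows that $\operatorname{Min}K_\epsilon\subset T_\tau L$. As $M_n\ge k/\tau_n$ for large $n$, we conclude that

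$$\Pi_n=\operatorname{Min}K_{\epsilon_n}=T_{\tau_n}L\longrightarrow L.\qquad\square$$

**Example 6.2.** Take $L=\{z\in[0,1]^k:\min_iz_i=0\}$. The Pareto front of $(S)$ is then the single point $0$. For small $\epsilon>0$, all efficient solutions of $(S_\epsilon)$ are properly efficient. Their outcomes converge to the union of $k$ facets of the cube, and every point of this union other than $0$ is dominated.

## 7. Conclusion

The stability statement of [1] holds for bounded trade-off constants and for no larger growth class. For a convex polynomial lower level over a polytope, under the Slater condition, it can be replaced by convergence to the closure of the Pareto front. This is guaranteed exactly when the trade-off bound tends to infinity more slowly than $\epsilon^{-1/D}$. From that rate on, the only restriction on nonempty limit sets is that they are compact and contain no strictly ordered pair.

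Example 5.4 shows that the exponent can decay exponentially with $p$ when the polynomials are convex only on $X\times Y$. We have not determined the exact threshold for that larger class.
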